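# A finite-sample chi-squared bound for envelope likelihood ratios

Claude

*Autonomous unpublished manuscript*

**Abstract**

The likelihood ratio test for the dimension of an envelope is calibrated by a chi-squared limit that is derived at the smooth points of a singular model. We replace this limit by a finite-sample inequality. Consider a regression with $p$ predictors, $r$ responses and $n\ge p+r+3$ observations. The errors may be normal or, more generally, matrix elliptically contoured with known row scale and unknown generator. If the factor $n$ in the likelihood ratio statistic is replaced by $n-p-r-2$, then the chi-squared test of an envelope or reduced rank envelope model, with its usual degrees of freedom, has size at most $\alpha$ for every $\alpha\le0.15$. Nothing is assumed about the signal strength or the eigenvalues. For envelope dimensions from $1$ to $r-1$, no factor larger than $n-p-r$ has this property. For normal errors and one immaterial direction, we find the exact least favourable distribution, which gives an $F$ test. The main bound comes from a general inequality for Gram matrices with an unknown reflection symmetry.

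**Keywords:** envelopes; least favourable distribution; matrix elliptical distribution; reduced rank regression; waist inequality

## 1 Introduction

In multivariate linear regression, a response $Y\in\mathbb R^r$ depends on a predictor $X\in\mathbb R^p$ through

$$Y=\mu+\beta X+\epsilon, \tag{1}$$

where $\epsilon$ has a positive definite scale matrix $\Sigma$. Reduced rank regression [2] restricts the rank of $\beta$ to $d$. The envelope model [7] places the columns of $\beta$ in a $u$-dimensional subspace spanned by eigenvectors of $\Sigma$. The reduced rank envelope model [5] does both. Forzani and Su [11] extended these models to elliptical errors and showed that the efficiency gains persist when $d$ and $u$ are given. They choose $d$ by an asymptotic test and $u$ by an information criterion. Consistent selection of $u$ is studied in [20], and averaging over $u$ in [9].

The natural test of an envelope dimension is the likelihood ratio test of [7], with $p(r-u)$ degrees of freedom. Its null distribution depends on $\beta$ and $\Sigma$. The null hypothesis also has singularities, which are approached when the signal is weak and eigenvalues are nearly tied. At a singularity a chi-squared calibration can err in either direction, even asymptotically [8].

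For rank tests, Schott [17] obtained finite-sample bounds. For envelopes, the closest work is Schott [18], which derives the null distribution as nuisance parameters tend to infinity and assesses it as an approximation. Recent tests for an unspecified mirror symmetry [4] work under a spectral gap condition. A finite-sample bound is easily obtained by evaluating the likelihood at the true subspace, but it has $(p+u)(r-u)$ degrees of freedom. Universal inference [19] is also valid in finite samples, at the price of sample splitting and a different threshold. We know of no earlier finite-sample bound for the envelope statistic with the correct degrees of freedom.

This paper proves such a bound. Write $nL_{d,u}$ for the normal likelihood ratio statistic and $k_{d,u}$ for its degrees of freedom. For matrix elliptical errors and $n\ge p+r+3$, we show that at every null parameter value

$$P\{(n-p-r-2)L_{d,u}>x\}\le P(\chi^2_{k_{d,u}}>x),\qquad x\ge\max(k_{d,u},2).$$

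For $1\le u<r$, the factor is within $2$ of the best possible one. The error model is that of Section 3.1 in [11]. Independent non-normal elliptical errors, also considered there, are not covered.

The proof uses the convex partition method behind Gromov's waist inequality [12], as developed in [14] and [15] and adapted to odd maps by Akopyan and Karasev [1]. Those waist inequalities concern metric neighbourhoods of the fibres of a map to $\mathbb R^k$. Here the null set is obtained by eliminating a subspace, the density is a power of a determinant, and the cost is a likelihood ratio. Lemmas 1–4 supply what is needed for this setting.

Section 2 defines the models and Section 3 gives examples. Section 4 states the theorems, and Section 5 applies them to the choice of $d$ and $u$. The proofs are in Section 6.

## 2 Models

Given the predictors, let the $n\times r$ error matrix have a matrix elliptically contoured density with scale $\eta\otimes\Sigma$. The positive definite $n\times n$ matrix $\eta$ is known and the generator is not. Premultiply the data by $\eta^{-1/2}$ and take coordinates in the orthogonal complement of $\eta^{-1/2}1_n$. This removes the intercept and leaves $N=n-1$ rows:

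$$\mathbb Y=\mathbb X\beta^T+\mathbb E\,\Sigma^{1/2}. \tag{2}$$

Here $\operatorname{vec}(\mathbb E)$ has a spherical density, and we assume that $\mathbb X$ has rank $p$. Let $P_{\mathbb B}$ be the projection onto the column space of $\mathbb B$, and put $Q_{\mathbb B}=I-P_{\mathbb B}$, $T=\mathbb Y^T\mathbb Y$ and $S=\mathbb Y^TQ_{\mathbb X}\mathbb Y$.

Call $(d,u)$ *admissible* if $d=u=0$, or if $1\le d\le\min(p,u)$ and $u\le r$. The hypothesis $H_{d,u}$ states that $\operatorname{rank}\beta\le d$ and that some $u$-dimensional invariant subspace of $\Sigma$ contains $\operatorname{span}\beta$. Its codimension is

$$k_{d,u}=(p-d)(r-d)+d(r-u).$$

Under normality the likelihood ratio statistic is $nL_{d,u}$, where

$$L_{d,u}=\min_{\Gamma,\mathbb D}\left\{\log|\Gamma^T\mathbb Y^TQ_{\mathbb D}\mathbb Y\Gamma|+\log|\Gamma_0^TT\Gamma_0|\right\}-\log|S|. \tag{3}$$

The matrix $(\Gamma,\Gamma_0)$ is orthogonal, $\Gamma$ has $u$ columns, and $\mathbb D$ spans a $d$-dimensional subspace of the column space of $\mathbb X$. The case $d=\min(p,u)$ is the envelope model, with statistic

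$$L_u=\min_\Gamma\log\frac{|\Gamma^TS\Gamma|\,|\Gamma_0^TT\Gamma_0|}{|S|}=\min_{\Gamma_0}\log\left(|\Gamma_0^TT\Gamma_0|\,|\Gamma_0^TS^{-1}\Gamma_0|\right). \tag{4}$$

Without normality, the material and immaterial parts of $\mathbb Y$ need not be independent. They do retain a symmetry, which we isolate in the following more general model.

A *reflection* is a symmetric orthogonal matrix. Let $\mathcal G$ be a closed subgroup of $O(m)$. Let $\mathcal R\subset\mathcal G$ be a conjugacy class of reflections, each with $q$ negative eigenvalues. For positive definite $C$, define

$$C^R=(C+RCR)/2,\qquad \ell(C,R)=\log|C^R|-\log|C|.$$

Let $\mathbb A_i$, $i=1,\dots,h$, be random $N_i\times m$ matrices of full column rank, with $\nu_i=N_i-m-1\ge1$. Put

$$M=\min_{R\in\mathcal R}\sum_{i=1}^h\nu_i\,\ell(\mathbb A_i^T\mathbb A_i,R),\qquad k=hq(m-q)-\dim\mathcal R. \tag{5}$$

The *reflection model* consists of two conditions on some $R_0\in\mathcal R$, with $\Pi=(I-R_0)/2$.

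**(A)** For all orthogonal $O_1,\dots,O_h$, replacing each $\mathbb A_i$ by $\mathbb A_i(I-\Pi)+O_i\mathbb A_i\Pi$ preserves their joint distribution.

**(B)** Among the $h$-tuples of symmetric matrices that commute with $R_0$, those that commute with no other member of $\mathcal R$ are dense.

A tuple commutes with $R$ if all its members do. Condition (B) concerns only $\mathcal R$ and $h$. It does not require $R_0$ to be identifiable at the true distribution.

## 3 Examples

### 3.1 The envelope model

Let $1\le u<r$. Take $h=1$, $\mathbb A_1=(\mathbb X,\mathbb Y)$ and $\mathcal G=\{I_p\}\times O(r)$. Let $\mathcal R$ consist of the matrices $\operatorname{diag}(I_p,\Gamma\Gamma^T-\Gamma_0\Gamma_0^T)$. Then

$$q=r-u,\qquad \dim\mathcal R=uq,\qquad k=p(r-u),\qquad M=(N-p-r-1)L_u.$$

If the envelope model holds in (2), then $\mathbb Y\Gamma_0=\mathbb E\Gamma_0(\Gamma_0^T\Sigma\Gamma_0)^{1/2}$, while $\mathbb Y\Gamma$ is a function of $\mathbb E\Gamma$. Replacing $\mathbb E\Gamma_0$ by $O_1\mathbb E\Gamma_0$ is an orthogonal transformation of $\operatorname{vec}(\mathbb E)$, so (A) holds.

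For (B), suppose that $C$ commutes with $R_0$. If it commutes with another member of $\mathcal R$, the subspace defining that member contains the columns of $C_{YY}^jC_{YX}$ for all $j\ge0$. These columns span $\operatorname{span}\Gamma$ when $\Gamma^TC_{YY}\Gamma$ has distinct eigenvalues and none of its eigenvectors is orthogonal to the first column of $\Gamma^TC_{YX}$. Such matrices are dense.

### 3.2 An arbitrary material part

In Section 3.1, condition (A) holds whenever $\mathbb Y\Gamma_0$ is independent of $(\mathbb X,\mathbb Y\Gamma)$ and has independent, identically distributed, centred normal rows. The material part may be nonlinear in the predictors, heteroscedastic or without moments.

Exchanging $X$ and $Y$ gives the predictor envelope that underlies partial least squares [6]. For a jointly normal sample and $1\le u<p$, conditions (A) and (B) hold with $k=r(p-u)$.

### 3.3 Several groups

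Suppose that $h$ independent groups follow (2), each with its own coefficients, scale matrix and generator. Suppose also that one $u$-dimensional subspace, $1\le u<r$, is invariant under every scale matrix and contains the span of every coefficient matrix. Then (A) and (B) hold with $k=(r-u)\{h(p+u)-u\}$. The scale matrices need not be proportional.

The case $p=0$, $h\ge2$ is Flury's common space hypothesis [10]. Here (B) holds if $2u\ne r$. Generically, the first matrix of a block-diagonal tuple has distinct eigenvalues, and in its eigenbasis the second has no zero entry within either block. The two blocks are then the only nontrivial common invariant subspaces.

## 4 Finite-sample bounds

**Theorem 1.** *Assume (A) and (B), with $\dim\mathcal R\ge1$ and $k\ge1$. Let $\chi_j^2$ be independent of the data, where $j\ge0$ and $\chi_0^2=0$. Then*

$$P(M+\chi_j^2>x)\le P(\chi^2_{k+j}>x)\qquad\text{for all }x\ge\max(k+j,2).$$

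The case $j=0$ covers the examples of Section 3. The extra term allows us to add a rank constraint.

**Theorem 2.** *Assume model (2), with $n\ge p+r+3$. Let $(d,u)$ be admissible, with $k_{d,u}\ge1$. For every generator and every $(\beta,\Sigma)$ satisfying $H_{d,u}$,*

$$P\{(n-p-r-2)L_{d,u}>x\}\le P(\chi^2_{k_{d,u}}>x)\qquad\text{for all }x\ge\max(k_{d,u},2).$$

**Remark 1.** This range contains the critical value at every level $\alpha\le0.15$. Indeed, $P(\chi_1^2>2)>0.15$. For $k\ge2$, a $\chi_k^2$ variable has a log-concave density and therefore exceeds its mean with probability at least $1/e$. For fixed $p$ and $r$, the corrected and usual statistics have ratio tending to one, so no local asymptotic power is lost.

To assess sharpness, let $W(a,b,f)=-\sum_{i=1}^a\log B_i$, where the $B_i$ are independent $\operatorname{Beta}\{(b-i+1)/2,f/2\}$ variables. This is minus the logarithm of Wilks' lambda in dimension $a$, with $b$ error and $f$ hypothesis degrees of freedom [3, Section 8.4]. It is zero if $a=0$ or $f=0$.

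**Theorem 3.** *Assume normal errors, $n>p+r$, and an admissible pair $(d,u)$ with $1\le u<r$.*

*(a) For every $y>0$,*

$$\sup_{H_{d,u}}P(L_{d,u}>y)\ge P\{W(r-u,\,n-1-p-u,\,p)>y\}.$$

*Consequently, if the factor in Theorem 2 is replaced by any number greater than $n-p-r$, the uniform bound fails for all sufficiently large $x$.*

*(b) For the envelope model with $u=r-1$ and every $y>0$,*

$$\sup P\left\{\frac{n-p-r}{p}\left(e^{L_{r-1}}-1\right)>y\right\}=P(F_{p,\,n-p-r}>y),$$

*where the supremum is over the null hypothesis.*

Part (a) uses a limit of the kind studied in [18], and we include a proof for completeness. Part (b) shows that for one immaterial direction no null parameter is worse than this limit. It gives a test of exact size for whether any envelope reduction is possible. We have not determined whether equality holds in (a) for envelope models with $u\le r-2$.

**Remark 2.** If $p=2$ and $u=r-1$, part (b) shows that the usual chi-squared test at nominal level $\alpha$ has size exactly $\alpha^{(n-r-2)/n}$. For $n=40$, $r=18$ and $\alpha=0.05$, this is $0.22$.

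## 5 Selection of the rank and the envelope dimension

Fix $\alpha\le0.15$. Let $\mathcal C$ contain the admissible pairs for which $k_{d,u}=0$ or $(n-p-r-2)L_{d,u}$ is at most the upper $\alpha$ point of $\chi^2_{k_{d,u}}$. Let $d_0$ and $u_0$ be the true rank and envelope dimension. Applying Theorem 2 to this pair gives the following.

**Corollary 1.** *Under model (2) with $n\ge p+r+3$, we have $P\{(d_0,u_0)\in\mathcal C\}\ge1-\alpha$. Thus the smallest $d$ and the smallest $u$ occurring in $\mathcal C$ are simultaneous lower confidence bounds for $d_0$ and $u_0$.*

Similarly, one may test $u=0,1,\dots$ with the corrected envelope statistic and stop at the first acceptance. This overestimates $u_0$ with probability at most $\alpha$. All these statements refer to the global minimum in (3). A local minimum can certify acceptance, but not rejection.

## 6 Technical details

We cut the conditional sample space into nearly $k$-dimensional convex cells whose centres satisfy the null hypothesis exactly. We then compare the statistic with a chi-squared variable along each ray from a centre.

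### 6.1 Two inequalities on a ray

Consider $C^1$ functions $\phi,\psi$ on an interval $[0,t_*)$ such that

$$\phi(0)=\psi(0)=0,\qquad 0\le\psi'\le\phi',\qquad t(\phi'+\psi')\ge4\psi. \tag{6}$$

These conditions imply $t\phi'\ge2\psi$. They are preserved by sums and nonnegative multiples, and they hold for $\phi=\psi=t^2$.

**Lemma 1.** *Let $C_0$ be positive definite and commute with a reflection $R$. Let $\Delta$ be symmetric and $C=C_0+t\Delta$. While $C$ is positive definite, (6) holds for*

$$\phi(t)=\operatorname{tr}(C_0^{-1}C)-\log|C_0^{-1}C|-m,\qquad \psi(t)=\ell(C,R).$$

*In particular, $\psi\le\phi$.*

*Proof.* Since $C_0^{-1/2}$ commutes with $R$, we may assume $C_0=I$. Put $A=C^R$ and write $C=A^{1/2}(I+K)A^{1/2}$, so that $RKR=-K$. Let

$$B=\tfrac12\{(I+K)^{-1}+(I-K)^{-1}\}=(I-K^2)^{-1}\succeq I.$$

Conjugation by $R$ gives $\operatorname{tr}C=\operatorname{tr}A$, $\operatorname{tr}C^{-1}=\operatorname{tr}(A^{-1}B)$ and $\psi=\frac12\log|B|$. Differentiating the definitions of $\phi$ and $\psi$ yields

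$$t\phi'=\operatorname{tr}A+\operatorname{tr}(A^{-1}B)-2m,\qquad t\psi'=\operatorname{tr}\{A^{-1}(B-I)\}.$$

Hence $t\psi'\ge0$ and $t(\phi'-\psi')=\operatorname{tr}(A+A^{-1}-2I)\ge0$.

Expanding $\|A^{1/2}-A^{-1/2}(2B-I)^{1/2}\|_F^2\ge0$ gives

$$t(\phi'+\psi')=\operatorname{tr}A+\operatorname{tr}\{A^{-1}(2B-I)\}-2m\ge2\operatorname{tr}\{(2B-I)^{1/2}-I\}.$$

For $y\ge1$ we have $y-1\ge\log\{(1+y^2)/2\}$, because equality holds at $1$ and $2y/(1+y^2)\le1$. Applying this to the eigenvalues of $(2B-I)^{1/2}$ bounds the last expression below by $2\log|B|=4\psi$. ∎

**Lemma 2.** *Assume (6), and let $k\ge1$ be an integer. Let $\zeta$ have density proportional to $t^{k-1}e^{-\phi(t)/2}\gamma(t)$ on $[0,t_*)$, where $\gamma\ge0$ is nonincreasing. Then $P\{\psi(\zeta)>x\}\le P(\chi_k^2>x)$ for $x\ge\max(k,2)$.*

*Proof.* We may suppose that $\psi$ exceeds $x$ somewhere, and rescale $t$ so that $\psi(1)=x$. The event then implies $\zeta>1$. Put

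$$\pi(t)=t^{k-1}e^{-\{\phi(t)-\phi(1)\}/2},\qquad U(y)=\int_1^\infty s^{k-1}e^{-y(s^2-1)/2}\,ds.$$

Since $\gamma$ is nonincreasing, the odds of $\{\zeta>1\}$ are at most $\int_1^{t_*}\pi\big/\int_0^1\pi$. It suffices to prove

$$\int_1^{t_*}\pi\le U(x),\qquad \int_0^1\pi\ge\int_0^1s^{k-1}e^{-x(s^2-1)/2}\,ds, \tag{7}$$

because the ratio of the two right sides is the odds of $\{\chi_k^2>x\}$.

For the second inequality, fix $0<s<1$. On $[s,1]$ the function $\phi(t)-\phi(s)-\psi(t)(1-s^2/t^2)$ starts at zero and has derivative

$$(1-s^2/t^2)(\phi'-\psi')+(s^2/t^2)(\phi'-2\psi/t)\ge0.$$

Thus $\phi(1)-\phi(s)\ge x(1-s^2)$, as required.

For the first inequality, integration by parts gives $(k-y)U+2yU'=-1$. Also

$$\kappa(y):=-\frac{U'(y)}{U(y)}=\frac{E(\chi_k^2-y\mid\chi_k^2>y)}{2y}.$$

For $k\ge2$ the numerator is at most $k$, since a log-concave density has nonincreasing mean residual life. For $k=1$ it is at most $2$, since the density multiplied by $e^{y/2}$ is decreasing. Therefore $0\le\kappa(y)\le1/2$ for $y\ge x$. For $t\ge1$,

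$$\frac{d}{dt}\{t\pi U(\psi)\}=-\pi-\pi U(\psi)\left[\tfrac12t\phi'-\psi+\kappa(\psi)(t\psi'-2\psi)\right].$$

The bracket is affine in $\kappa$, and by (6) it is nonnegative at $\kappa=0$ and at $\kappa=1/2$. The derivative is thus at most $-\pi$. Integrating from $1$ proves the first inequality in (7). ∎

### 6.2 Odd sets

Let $1\le k<w$. Let $\mathcal P$ be a compact smooth manifold without boundary, of dimension $w-k$, and let $\mathcal E$ be a smooth vector bundle of rank $w$ over it. Suppose that $\tau$ is a smooth involution of $\mathcal P$ that lifts to an involution of $\mathcal E$, linear on fibres. Let $s(z,R)\in\mathcal E_R$ be smooth on $\mathbb R^w\times\mathcal P$ and satisfy:

1. $s(-z,\tau R)=\tau s(z,R)$;
2. $s(0,R)=0$ for exactly one point $R=R_0$;
3. at $(0,R_0)$, the derivative in $z$ is bijective and the derivative in $R$ is injective.

We call $\mathcal Z=\{z:s(z,R)=0\text{ for some }R\}$ an *odd set of codimension $k$*. It is closed and symmetric. The set $\mathcal Z\times\{0\}\subset\mathbb R^{w+j}$ is odd of codimension $k+j$, as one sees by appending the new coordinates to $s$.

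**Lemma 3.** *In the setting of (5), suppose that $k\ge1$ and $\dim\mathcal R\ge1$. Let $\mathcal E_R$ be the space of $h$-tuples of symmetric matrices that anticommute with $R$. Let $C(z)$, $z\in\mathbb R^w$, be a smooth family of $h$-tuples of symmetric matrices with $C(-z)=R_0C(z)R_0$. Suppose that its derivative at $0$ is a bijection onto $\mathcal E_{R_0}$, and that $R_0$ is the only member of $\mathcal R$ commuting with $C(0)$. Then*

$$\mathcal Z=\{z:C(z)\text{ commutes with some }R\in\mathcal R\}$$

*is odd of codimension $k$.*

*Proof.* Take $\mathcal P=\mathcal R$ and $s(z,R)=C(z)-RC(z)R$, and let $\tau$ be conjugation by $R_0$. Only injectivity in condition 3 needs proof.

Every tangent vector at $R_0$ is represented by a curve $R_t=e^{t\xi}R_0e^{-t\xi}=e^{2t\xi}R_0$, where $\xi$ lies in the Lie algebra of $\mathcal G$ and anticommutes with $R_0$. The derivative of $s(0,R_t)$ at $t=0$ is $-2[\xi,C(0)]$. If this vanishes, every $R_t$ commutes with $C(0)$. Hence $R_t=R_0$ for all $t$, and $\xi=0$. ∎

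The next lemma adapts the parity argument in [1, Theorem 4.1] to odd sets. Consider a binary tree of depth $J$ whose nodes are strings of signs. A *labelling* $v$ consists of a vector $v_*\in\mathbb S^k$ and a vector $v_\sigma\in\mathbb S^k$ for each internal node $\sigma$. The edge from $\sigma$ to $\sigma\pm$ carries the label $\pm v_\sigma$.

Tree automorphisms act by permuting the edge labels, and a further involution negates all the vectors, including $v_*$. Together they generate a group of order $2^{2^J}$. It acts freely. Indeed, any element involving the negation moves $v_*$, and any nontrivial automorphism exchanges two sibling edges, whose labels differ.

Call a family of maps $c_\omega(v)\in\mathbb R^w$, indexed by the leaves $\omega$, *equivariant* if automorphisms permute its members as they permute the leaves, and the involution negates them.

**Lemma 4.** *Let $\mathcal Z$ be odd of codimension $k$. For every continuous equivariant family, some labelling $v$ has $c_\omega(v)\in\mathcal Z$ for all leaves $\omega$.*

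*Proof.* Consider

$$\big(v,(R_\omega)_\omega\big)\longmapsto\big(s(c_\omega(v),R_\omega)\big)_\omega. \tag{8}$$

Let the automorphisms permute the $R_\omega$, and let the involution act on each of them by $\tau$. On the quotient, (8) is a section of a vector bundle of rank $w2^J$ over a closed manifold of dimension $w2^J$. The bundle does not depend on the family $c$. If one smooth section has exactly one zero and that zero is nondegenerate, then every continuous section has a zero. This is the invariance of intersection numbers modulo two [13, Chapter 5]. We construct such a section.

By condition 3, there are a subspace $\mathcal T\subset\mathbb R^w$ of codimension $k$, a chart $y\in\mathcal T$ at $R_0$, and a trivialization in which

$$s(z,y)=z-y+O(|z|^2+|y|^2).$$

Identify $\mathbb S^k$ with the unit sphere of $\mathcal T^\perp\oplus\mathbb Re_0$, where $e_0\in\mathcal T$ is a unit vector. Let $a_\omega$ be $v_*$ plus the sum of the edge labels leading to $\omega$. Take $c_\omega=\varepsilon a_\omega$.

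For small $\varepsilon$, compactness and condition 2 force all zeros of (8) into the chart. The expansion then gives $|y_\omega|=O(\varepsilon)$. Substitute $y_\omega=\varepsilon\tilde y_\omega$ and divide by $\varepsilon$. The resulting maps converge in $C^1$ on compact sets to $(a_\omega-\tilde y_\omega)_\omega$.

The linear map taking the $2^J$ vectors of $v$ to the $2^J$ vectors $a_\omega$ is invertible, since the labels are recovered by successive averages and differences. Thus all $a_\omega$ lie in $\mathcal T$ exactly when all labels equal $\pm e_0$. The limiting map therefore has $2^{2^J}$ zeros. At each of them the spheres have tangent space $\mathcal T^\perp$ and the $\tilde y_\omega$ vary in $\mathcal T$, so the derivative is invertible.

For small $\varepsilon$, (8) consequently has exactly $2^{2^J}$ zeros, all nondegenerate. Since the group acts freely, they form one orbit. ∎

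### 6.3 Reduction to rays

**Proposition 1.** *Let $\mathbb P$ have density $e^{-V}$ on an open, convex, symmetric set $\mathcal O\subseteq\mathbb R^w$, where $V$ is even and $C^2$ with positive definite Hessian. Let $\mathcal Z$ be odd of codimension $k$, and let $\Phi$ be continuous on $\mathcal O$. For $c\in\mathcal Z\cap\mathcal O$ and a unit vector $\Delta$, put*

$$\phi(t)=2\{V(c+t\Delta)-V(c)-t\langle\nabla V(c),\Delta\rangle\}.$$

*Suppose that on each such ray $\Phi(c+t\Delta)\le\psi(t)$, for some $\psi$ that satisfies (6) with $\phi$. Then*

$$\mathbb P(\Phi>x)\le P(\chi_k^2>x)\qquad\text{for }x\ge\max(k,2).$$

*If $\mathbb P$ is standard normal and $\Phi(z)=\operatorname{dist}(z,\mathcal Z)^2$, the conclusion holds for every $x>0$.*

*Proof.* Put $\alpha=P(\chi_k^2>x)$. Fix $0<\lambda<1$, $\varepsilon>0$ and a symmetric convex body $\mathcal K\subset\mathcal O$.

*Step 1: centres.* Choose $\delta>0$ so small that the closed $\delta$-neighbourhood of $\mathcal K$ lies in $\mathcal O$, and $\Phi$ changes by at most $\varepsilon$ over distances at most $\delta$ within that neighbourhood. We also require

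$$(z,y)\longmapsto V(z)-\lambda V(y)-\log(\delta^2-|y-z|^2) \tag{9}$$

to be convex on $\{z\in\mathcal K,\ |y-z|<\delta\}$.

To see that this is possible, let $H=\nabla^2V(z)$ and $\lambda'=(1+\lambda)/2$. For small $\delta$ we have $\lambda\nabla^2V(y)\preceq\lambda'H$, uniformly. The second derivative of (9) in a direction $(a,b)$ is then at least

$$a^THa-\lambda'b^THb+\frac{2|a-b|^2}{\delta^2}\ge\left(\frac2{\delta^2}-\frac{\lambda'\|H\|}{1-\lambda'}\right)|a-b|^2,$$

which is nonnegative for small $\delta$.

Let $\mathcal M$ be the weak closure of the set of measures $\mathbb P(\cdot\mid\mathcal B)$, where $\mathcal B\subseteq\mathcal K$ is a convex body. For $\mathbb Q\in\mathcal M$, define

$$F_{\mathbb Q}(y)=\int(\delta^2-|y-z|^2)_+\,d\mathbb Q(z).$$

Weak convergence of $\mathbb Q$ gives uniform convergence of $F_{\mathbb Q}$. Marginals of log-concave functions are log-concave [16], so (9) shows that $e^{\lambda V}F_{\mathbb Q}$ is log-concave for every $\mathbb Q\in\mathcal M$. Thus $F_{\mathbb Q}$ is strictly log-concave where it is positive, and has a unique maximizer $c(\mathbb Q)\in\mathcal O$. This centre is continuous in $\mathbb Q$ and changes sign when $\mathbb Q$ is reflected through the origin.

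*Step 2: a flat cell.* Suppose that $\mathbb Q\in\mathcal M$ is supported on a $k$-dimensional affine subspace and that $c=c(\mathbb Q)\in\mathcal Z$. Projection onto that subspace cannot decrease $F_{\mathbb Q}$, so the subspace contains $c$. The restriction of $F_{\mathbb Q}$ to it is proportional to the density of $z+\xi$, where $z\sim\mathbb Q$ and $\xi$ is an independent vector with $|\xi|\le\delta$.

On a ray from $c$, write

$$F_{\mathbb Q}(c+t\Delta)=F_{\mathbb Q}(c)e^{-\lambda\phi(t)/2}\gamma(t).$$

By Step 1, $\gamma$ is log-concave. Moreover $\gamma(0)=1$, and $\gamma(t)\le e^{\lambda\phi(t)/2}=1+O(t^2)$ because $c$ is a maximizer. Hence $\gamma$ is nonincreasing. Polar coordinates and Lemma 2, applied to $(\lambda\phi,\lambda\psi)$, give $P\{\lambda\Phi(z+\xi)>x\}\le\alpha$. It follows that

$$\mathbb Q(\mathcal D)\le\alpha,\qquad \mathcal D=\{z\in\mathcal K:\Phi(z)\ge x/\lambda+2\varepsilon\}. \tag{10}$$

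In the normal case we have $\phi=\psi=t^2$, and monotonicity of $\gamma$ alone gives (10) for every $x>0$.

*Step 3: a partition.* Let $\iota_0,\iota_1,\dots$ cycle through isometries from $\mathbb R^{k+1}$ onto all the coordinate subspaces of that dimension in $\mathbb R^w$. Given a labelling $v$, start with

$$\mathcal B_\emptyset=\{z\in\mathcal K:\langle\iota_0v_*,z\rangle\ge0\}.$$

Cut $\mathcal B_\sigma$ into two parts of equal volume by a hyperplane with normal $\iota_{|\sigma|}v_\sigma$. Let $\mathcal B_{\sigma+}$ be the part to which the normal points, and $\mathcal B_{\sigma-}$ the other part.

The leaf cells have a fixed positive volume and vary continuously with $v$. Their centres $c\{\mathbb P(\cdot\mid\mathcal B_\omega)\}$ form a continuous equivariant family. By Lemma 4, we can place all these centres in $\mathcal Z$. The cells and their negatives then partition $\mathcal K$ up to null sets, with every centre in $\mathcal Z$. One of them, which we call $\mathcal B^{(J)}$, satisfies

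$$\mathbb P(\mathcal D\mid\mathcal B^{(J)})\ge\mathbb P(\mathcal D\mid\mathcal K). \tag{11}$$

*Step 4: the cells become flat.* This part of Gromov's method is standard; we give the argument. A volume bisection reduces the width in its normal direction to at most $2^{-1/w}$ times its previous value. To see this, shrink the body by the factor $2^{-1/w}$ towards an extreme point in either direction. The smaller copy has half the volume.

Suppose that a leaf cell contains a $(k+1)$-dimensional ball of radius $\rho$. All its ancestors contain that ball. By compactness of the Grassmannian, there is $a_0=a_0(w,k)>0$ such that the projection of the ball onto some coordinate subspace of dimension $k+1$ contains a ball of radius $a_0\rho$. Once in each cycle, therefore, a cut reduces some width by at least $2a_0\rho(1-2^{-1/w})$.

Widths never increase along a branch, and they are Lipschitz in the direction with constant $\operatorname{diam}\mathcal K$. Each such cut thus reduces the mean width by a fixed positive amount. This bounds $J$ in terms of $\rho$ and $\mathcal K$. Hence every Hausdorff limit of $\mathcal B^{(J)}$, as $J\to\infty$, has dimension at most $k$.

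Along a subsequence, $\mathbb P(\cdot\mid\mathcal B^{(J)})$ converges to a measure $\mathbb Q$ supported on such a limit. Its centre lies in the closed set $\mathcal Z$. Since $\mathcal D$ is closed, (10) and (11) give

$$\mathbb P(\mathcal D\mid\mathcal K)\le\mathbb Q(\mathcal D)\le\alpha.$$

Finally, let $\varepsilon\downarrow0$, $\lambda\uparrow1$ and $\mathcal K\uparrow\mathcal O$. ∎

### 6.4 Proof of Theorem 1

Choose coordinates in which $R_0=\operatorname{diag}(I_{m-q},-I_q)$. By (A), we may multiply the last $q$ columns of each $\mathbb A_i$ by an independent Haar orthogonal matrix. Condition on the original data, and put $\bar C_i=(\mathbb A_i^T\mathbb A_i)^{R_0}$. The new Gram matrices are independent and have the form

$$C_i=\bar C_i^{1/2}(I+K_i)\bar C_i^{1/2}. \tag{12}$$

Here $K_i$ has zero diagonal blocks, and its off-diagonal block is distributed as an $(m-q)\times q$ corner of a Haar matrix.

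The conditional law depends only on $\bar C_i$. It can therefore be read from the standard Wishart density, which is proportional to $|C_i|^{\nu_i/2}e^{-\operatorname{tr}C_i/2}$. Thus $z=(C_i-\bar C_i)_i\in\mathcal E_{R_0}$ has density proportional to

$$\prod_i|\bar C_i+z_i|^{\nu_i/2}$$

on the convex set where all these matrices are positive definite. This density is even, and minus its logarithm has positive definite Hessian.

By (12), $M$ is continuous in $(\bar C,K)$, and the law of $K$ is fixed. Fatou's lemma and (B) allow us to assume that $R_0$ is the only member of $\mathcal R$ commuting with $\bar C$. Lemma 3, with $C(z)=\bar C+z$, then gives an odd set $\mathcal Z$ of codimension $k$.

Append an independent standard normal vector $y\in\mathbb R^j$. We apply Proposition 1 to $\mathcal Z\times\{0\}$ and $\Phi=M+|y|^2$. At a centre $(c,0)$, choose $R\in\mathcal R$ commuting with $C(c)$. On a ray from that centre, take

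$$\psi=\sum_i\nu_i\ell(C_i,R)+|y|^2\ge\Phi.$$

The pair $(\phi,\psi)$ is a nonnegative combination of pairs from Lemma 1 and the pair $(t^2,t^2)$. It therefore satisfies (6). Proposition 1 gives the bound conditionally, and taking expectations completes the proof. ∎

### 6.5 Proof of Theorem 2

Put $\nu=n-p-r-2$. Let $\operatorname{span}\Gamma$ be a subspace as in $H_{d,u}$; it contains $\operatorname{span}(\Sigma^{-1}\beta)$. Choose $G=(G_a,G_b)$ with $G^T\Sigma G=I$, where $G_a$ has $d$ columns and

$$\operatorname{span}(\Sigma^{-1}\beta)\subseteq\operatorname{span}G_a\subseteq\operatorname{span}\Gamma.$$

Then $\beta^TG_b=0$. Write $\mathbb Y_a=\mathbb YG_a$ and $\mathbb Y_b=\mathbb YG_b$. By sphericity, the conditional law of $\mathbb Y_b$ given $\mathbb Y_a$ is invariant under left multiplication by orthogonal matrices.

In (3), choose $\mathbb D=P_{\mathbb X}\mathbb Y_a$, which has rank $d$ almost surely. This gives $L_{d,u}\le L'+L''$, where $L'$ is the envelope statistic (4) with predictor matrix $\mathbb D$, and

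$$L''=\log\frac{|\mathbb Y^TQ_{\mathbb D}\mathbb Y|}{|S|}=\log\frac{|\mathbb Y_b^TQ_{(\mathbb D,\mathbb Y_a)}\mathbb Y_b|}{|\mathbb Y_b^TQ_{(\mathbb X,\mathbb Y_a)}\mathbb Y_b|}.$$

The last equality uses $Q_{\mathbb D}\mathbb Y_a=Q_{\mathbb X}\mathbb Y_a$.

Given $\mathbb Y_a$, the orthogonal maps that fix the columns of $(\mathbb D,\mathbb Y_a)$ preserve both the law of $\mathbb Y_b$ and the Gram matrix of $(\mathbb D,\mathbb Y)$. Conditionally on $\mathbb Y_a$ and that Gram matrix, the column space of $Q_{(\mathbb D,\mathbb Y_a)}\mathbb Y_b$ is therefore uniformly distributed, as it is for a standard normal matrix. Given $\mathbb Y_a$, the statistic $L''$ depends only on this column space, whereas $L'$ depends only on the Gram matrix. Hence $L''$ is independent of $L'$, and

$$L''\sim W(r-d,\,N-p-d,\,p-d).$$

Suppose that $f=p-d\ge1$. Each summand of this variable has density proportional to $e^{-by/2}(1-e^{-y})^{f/2-1}$, with $b\ge\nu+2$. Its ratio to the density of $\chi_f^2/\nu$ is proportional to

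$$e^{-(b-\nu)y/2}\{(1-e^{-y})/y\}^{f/2-1}.$$

This is decreasing for $f\ge2$. It is also decreasing for $f=1$, because $y/(e^y-1)$ is. Thus $\nu L''$ is stochastically at most $\chi_j^2$, where $j=(p-d)(r-d)$. If $j=0$, then $L''=0$.

If $u=0$ or $u=r$, then $L'=0$ and we are done. Otherwise, $\mathbb D$ is a function of $\mathbb Y\Gamma$, so $(\mathbb D,\mathbb Y)$ satisfies (A) and (B) as in Section 3.1. For this matrix,

$$k=d(r-u),\qquad M=(N-d-r-1)L'\ge\nu L'.$$

By independence, $P(\nu L_{d,u}>x)\le P(M+\chi_j^2>x)$. Since $k+j=k_{d,u}$, Theorem 1 finishes the proof. ∎

### 6.6 Proof of Theorem 3

*Part (a).* For positive definite $A$, let $A_{[i]}$ be the Schur complement of its $i$th diagonal entry given the later coordinates. Equivalently, $A_{[i]}$ is the minimum of $a^TAa$ over vectors with $a_i=1$ and $a_l=0$ for $l<i$.

Let $A$ and $B$ be positive definite, and let $D=\operatorname{diag}(\delta_i)$ vary with $\delta_i>0$ and all ratios $\delta_{i+1}/\delta_i\to\infty$. We claim that

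$$\liminf\ \min_{|v|=1}(v^TDADv)\{v^T(DBD)^{-1}v\}\ge\min_i\frac{A_{[i]}}{B_{[i]}}. \tag{13}$$

Take a sequence of minimizers along which the product is bounded and some fixed coordinate $v_i$ is bounded away from zero. Put $a=Dv/(\delta_iv_i)$ and $b=\delta_iD^{-1}v/v_i$. The product equals $v_i^4(a^TAa)(b^TB^{-1}b)$. Since $a_i=b_i=1$, both vectors are bounded.

From $a_l=(\delta_l/\delta_i)^2b_l$, we get $a_l\to0$ for $l<i$ and $b_l\to0$ for $l>i$. Then $v_l^2/v_i^2=a_lb_l\to0$ for $l\ne i$, so $v_i^2\to1$. Every limit point satisfies $a^TAa\ge A_{[i]}$. It also satisfies $b^TB^{-1}b\ge1/B_{[i]}$, by the Cauchy–Schwarz inequality with the minimizer that defines $B_{[i]}$. This proves (13).

Now let $q=r-u$ and $\mathbb Y=\mathbb Y^0\operatorname{diag}(t^2,t^4,\dots,t^{2^r})$. Column $i$ of $\mathbb Y^0$ is $\theta_i$ times the first column of $\mathbb X$, plus independent standard normal noise. Set $\theta_i=0$ for $i\le q$. This model satisfies $H_{d,u}$.

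Let $T^0$ and $S^0$ be computed from $\mathbb Y^0$, and put $\rho_i=\log(T^0_{[i]}/S^0_{[i]})\ge0$. By the Cauchy–Binet formula, the two determinants in the last expression of (4) are quadratic forms in the unit vector of maximal minors of $\Gamma_0$. Their matrices are the $q$th compounds of $T$ and $S^{-1}$.

Order the $q$-subsets $I$ by $\sum_{i\in I}2^i$. In this order, the compound of an upper triangular matrix is upper triangular, with products of the original diagonal entries on its diagonal. Factoring $T^0=UU^T$ with $U$ upper triangular, we see that the Schur complements of its compound are $\prod_{i\in I}T^0_{[i]}$. The same holds for $S^0$. Since $L_{d,u}\ge L_u$, (13) gives

$$\liminf_{t\to\infty}L_{d,u}\ge\min_{|I|=q}\sum_{i\in I}\rho_i\qquad\text{almost surely.}$$

For every $\theta$, the sum $\sum_{i\le q}\rho_i$ is the Wilks statistic for $\mathbb X$ in the regression of the first $q$ responses on $\mathbb X$ and the remaining responses. Its law is $W(q,N-p-u,p)$.

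For $i>q$, the variable $\rho_i$ involves only $\theta_i,\dots,\theta_r$. It tends to infinity almost surely as $\theta_i\to\infty$ with the later coefficients fixed. Choosing $\theta_r,\dots,\theta_{q+1}$ in turn makes $\sum_{i>q}P(\rho_i\le y)$ arbitrarily small. Fatou's lemma now gives the stated lower bound.

One of the beta variables in $W(q,N-p-u,p)$ has first parameter $(n-p-r)/2$. With a factor $c$, the supremum of $P(cL_{d,u}>x)$ is therefore at least a constant multiple of $\exp\{-(n-p-r)x/(2c)\}$. If $c>n-p-r$, this eventually exceeds the chi-squared tail.

*Part (b).* The lower bound is part (a). For the upper bound, rotate the responses so that the last column $\mathbb Y_r$ is $N(0,\sigma^2I_N)$ and independent of the others. Let $\mathbb B$ consist of $\mathbb X$ and the other responses, and put

$$H=\mathbb B^T\mathbb B,\qquad z=H^{-1/2}\mathbb B^T\mathbb Y_r/\sigma,\qquad b=\mathbb Y_r^TQ_{\mathbb B}\mathbb Y_r/\sigma^2.$$

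Given $\mathbb B$, the vector $z$ is standard normal and independent of $b\sim\chi^2_{n-p-r}$. The Gram matrix of $(\mathbb X,\mathbb Y)$ is

$$C(z,b)=\begin{pmatrix}H&\sigma H^{1/2}z\\ \sigma z^TH^{1/2}&\sigma^2(b+|z|^2)\end{pmatrix}.$$

Fix $x>0$, condition on $(\mathbb B,b)$, and put $b'=(1+x)b$. The generic condition in Section 3.1 holds almost surely. By Lemma 3, the set $\mathcal Z$ of vectors $z'$ for which $C(z',b')$ commutes with a member of $\mathcal R$ is odd of codimension $p$.

For $z'\in\mathcal Z$, apply the inequality $\psi\le\phi$ of Lemma 1 to the segment from $C(z',b')$ to $C(z,b)$. This gives

$$L_{r-1}\le\frac{b+|z-z'|^2}{b'}-1+\log\frac{b'}{b}.$$

Consequently, $L_{r-1}\le\log(1+x)$ whenever $\operatorname{dist}(z,\mathcal Z)^2\le xb$. The normal case of Proposition 1, followed by averaging over $(\mathbb B,b)$, yields

$$P(e^{L_{r-1}}-1>x)\le P(\chi_p^2>x\chi^2_{n-p-r}),$$

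where the two chi-squared variables are independent. Taking $x=py/(n-p-r)$ completes the proof. ∎

## References

[1] Akopyan, A. and Karasev, R. (2018). Gromov's waist of non-radial Gaussian measures and radial non-Gaussian measures. arXiv:1808.07350.

[2] Anderson, T. W. (1951). Estimating linear restrictions on regression coefficients for multivariate normal distributions. *Ann. Math. Statist.*, **22**, 327–351.

[3] Anderson, T. W. (2003). *An Introduction to Multivariate Statistical Analysis*, 3rd ed. Hoboken: Wiley.

[4] Cholaquidis, A., Cuesta-Albertos, J., Fraiman, R. and Hernández-Banadik, M. (2026). Testing invariance under parameterized group actions. arXiv:2604.09317.

[5] Cook, R. D., Forzani, L. and Zhang, X. (2015). Envelopes and reduced-rank regression. *Biometrika*, **102**, 439–456.

[6] Cook, R. D., Helland, I. S. and Su, Z. (2013). Envelopes and partial least squares regression. *J. R. Stat. Soc. B*, **75**, 851–877.

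[7] Cook, R. D., Li, B. and Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression (with discussion). *Statist. Sinica*, **20**, 927–1010.

[8] Drton, M. (2009). Likelihood ratio tests and singularities. *Ann. Statist.*, **37**, 979–1012.

[9] Eck, D. J. and Cook, R. D. (2017). Weighted envelope estimation to handle variability in model selection. *Biometrika*, **104**, 743–749.

[10] Flury, B. (1987). Two generalizations of the common principal component model. *Biometrika*, **74**, 59–69.

[11] Forzani, L. and Su, Z. (2021). Envelopes for elliptical multivariate linear regression. *Statist. Sinica*, **31**, 301–332.

[12] Gromov, M. (2003). Isoperimetry of waists and concentration of maps. *Geom. Funct. Anal.*, **13**, 178–215.

[13] Hirsch, M. W. (1976). *Differential Topology*. New York: Springer.

[14] Klartag, B. (2017). Convex geometry and waist inequalities. *Geom. Funct. Anal.*, **27**, 130–164.

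[15] Memarian, Y. (2011). On Gromov's waist of the sphere theorem. *J. Topol. Anal.*, **3**, 7–36.

[16] Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, **34**, 335–343.

[17] Schott, J. R. (1984). Optimal bounds for the distributions of some test criteria for tests of dimensionality. *Biometrika*, **71**, 561–567.

[18] Schott, J. R. (2013). On the likelihood ratio test for envelope models in multivariate linear regression. *Biometrika*, **100**, 531–537.

[19] Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. *Proc. Natl. Acad. Sci. USA*, **117**, 16880–16890.

[20] Zhang, X. and Mai, Q. (2018). Model-free envelope dimension selection. *Electron. J. Stat.*, **12**, 2193–2216.
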